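\documentclass[preprint,aps,amsmath]{revtex4}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\I}{\mathcal I}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\be}{\mathbf e}

\begin{document}

\title{A Sharp Threshold for Deterministic Moves in the Wang-Landau Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Zhou and Su argued that the Wang-Landau algorithm can beat the Monte Carlo
error $1/\sqrt t$ only if deterministic moves, which carry external
information, are mixed into it. We determine how many are needed when the
algorithm is not told which moves they are. In the model with uncorrelated
sampling and any fixed number of bins, let step $t$ go to the most probable
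bin with a known probability $q_t\sim b/\sqrt t$. The best power law that the
squared error of a run can obey at all large times is then
$t^{-\max(1,b^2)+o(1)}$. We construct an adaptive, nonmonotone modification
factor that attains it almost surely for every density of states, using only
the list of visited bins. We also prove that, for almost every density of
states, no update based on that list and no other choice of the deterministic
move does better. The threshold is thus $2\sqrt t$ deterministic moves in $t$
steps, and for $b>\sqrt2$ the error vanishes faster than $1/t$.
\end{abstract}

\maketitle

\section{Introduction}

The Wang-Landau (WL) algorithm \cite{Wang01} estimates a density of states by
multiplying the estimate for each visited bin by a modification factor $f$.
At fixed $f$ the estimate keeps fluctuating \cite{Zhou05}, so the accuracy of
a long run depends on how $f$ is varied. The usual choice is the rule
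$\ln f\propto1/t$ of Belardinelli and Pereyra \cite{Belardinelli07}. Under
ergodicity assumptions, Fort \textit{et al.}\ proved a central limit theorem
for such schedules \cite{Fort15}, and Dai and Liu obtained a mean squared
error of order $1/t$ \cite{Dai20}. Zhang \textit{et al.}\ optimized the
schedule for general updating schemes \cite{Zhang17}. None of these results
goes beyond the Monte Carlo error $1/\sqrt t$.

Zhou and Su \cite{Zhou08} asked whether that error can be beaten. They
separated the WL ``driver,'' which updates the estimate, from the sampler,
which supplies the next bin, and they derived the $f$ that makes the largest
expected progress in one step. With this $f$, random sampling gives an error
$1/\sqrt t$. A hypothetical sampler that always returns the most probable bin
gives $1/t$. They concluded that a rate better than $1/\sqrt t$ requires
mixing in deterministic moves, and pointed out that these must be paid for
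with information about the density of states. Their analysis covers the two
pure cases. It does not say how many deterministic moves are needed, or what
the driver should do with them.

The purpose of this paper is to answer both questions for a driver that sees
nothing but the bins. The sampler makes a deterministic move at step $t$ with
probability $q_t$, much as in the biased random walks of Azar
\textit{et al.}\ \cite{Azar96}. If $q_t\sim b/\sqrt t$, the best exponent for
the squared error $t^{-\alpha}$ turns out to be
\begin{equation}
\alpha=\max(1,b^2),
\end{equation}
whatever the number of bins. A vanishing fraction of deterministic moves is
therefore enough to cover the range $1\le\alpha\le2$ of
Ref.~\onlinecite{Zhou08}, and to go beyond it. The one-step optimal factor
gains nothing in the exponent from the same moves.

Our construction treats the simulation as a noisy search. For two bins, the
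search is the probabilistic bisection of Horstein \cite{Horstein63} and of
Burnashev and Zigangirov \cite{Burnashev74}, which queries the posterior
median. It is known to attain the channel capacity \cite{Shayevitz11}, and it
has been used for stochastic root finding \cite{Frazier19}. For more bins we
choose weights that make every bin equally likely to be the most probable one.
Carlini \textit{et al.}\ \cite{Carlini24} used a balancing heuristic of this
kind for noiseless queries to a language model, and gave a counting lower
bound. Balancing reduces the entropy of the posterior at the largest possible
rate. In several dimensions, however, a small entropy does not imply that
every coordinate is known, a point discussed by Jedynak, Frazier and Sznitman
\cite{Jedynak12}. The main step of our proof shows that, for weak signals,
balanced queries shrink the uncertainty at the same rate in all directions.
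We are not aware of an earlier proof of this fact.

In Sec.~\ref{sec2} we define the model, state the results, and show how $f$
can be used to steer the estimate. In Sec.~\ref{sec3} we prove the upper and
lower bounds on the error and compare them with the one-step optimal factor.
Section~\ref{sec4} contains our conclusions.

\section{Mixed moves and the modification factor}
\label{sec2}

Fix the number of bins $N\ge2$ and put $d=N-1$. Let $x_i=\ln g_i$ and
$w_i(t)=\ln\bar g_i(t)$ be the logarithms of the exact and estimated densities
of states, with $w(0)=0$. Normalization is irrelevant, so we regard $x$ and
$w$ as points of the $d$-dimensional space
$V=\mathbb R^N/\mathbb R(1,\dots,1)$, with the norm
\[
|v|=\max_iv_i-\min_iv_i .
\]
The Euclidean norm is written $\|\cdot\|$ and the unit vectors $\be_i$. The
letters $C$ and $c$ denote positive constants that depend only on $N$.

As in Ref.~\onlinecite{Zhou08}, the sampling distribution and the squared
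error are
\begin{equation}
p_i(t)=\frac{e^{x_i-w_i(t)}}{\sum_je^{x_j-w_j(t)}},\qquad
S(t)=\|p(t)-\bar p\|^2,
\end{equation}
where $\bar p$ is uniform. We always have $S\le C|x-w|^2$, and
$|x-w|^2\le CS$ when $S$ is small. Let $A(v)$ be the index of the largest
coordinate of $v$, with ties resolved by the smallest index. Given the past,
the bin $Y_t$ visited at step $t$ has the distribution
\begin{equation}
\label{model}
(1-q_t)\,p(t-1)+q_t\,\be_{A(x-w(t-1))}.
\end{equation}
The cases $q_t=0$ and $q_t=1$ are the random and the ``super-optimized''
samplers of Ref.~\onlinecite{Zhou08}. We assume throughout that $q_t$ is a
fixed sequence with
\begin{equation}
\label{qt}
0\le q_t\le\tfrac12,\qquad \sqrt t\,q_t\to b\in[0,\infty).
\end{equation}
The first $t$ steps then contain $(2b+o(1))\sqrt t$ deterministic moves on
average.

A \emph{WL driver} chooses $f_t\ge1$ before step $t$, and then adds $\ln f_t$
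to $w_{Y_t}$. Its choice may depend on $N$, on the sequence $q$, on
$Y_1,\dots,Y_{t-1}$ and on its own random numbers. It is not given $x$, $p(t)$
or the type of any move. The exponent of a run is
\begin{equation}
\alpha=\liminf_{t\to\infty}\frac{\ln[1/S(t)]}{\ln t}.
\end{equation}

\begin{theorem}[Upper bound on the error]
\label{thm:up}
There is a WL driver for which, for every $x$, almost surely
$\alpha\ge\max(1,b^2)$.
\end{theorem}

\begin{theorem}[Lower bound on the error]
\label{thm:low}
For every WL driver and Lebesgue-almost every $x$, almost surely
$\alpha\le\max(1,b^2)$. This remains true if $w(t)$ may be any measurable
function of $Y_1,\dots,Y_t$ and the driver's random numbers, and if the unit
vector in Eq.~(\ref{model}) is replaced by any probability vector $\nu_t$
that depends measurably on $x$ and the past.
\end{theorem}

The factor of Ref.~\onlinecite{Zhou08} is computed from the exact $p(t)$, so
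Theorem~\ref{thm:low} does not apply to it. We treat it separately.

\begin{proposition}
\label{prop:zs}
Suppose that $1-1/f_{t+1}=NS(t)$ whenever $S(t)$ is below some fixed positive
threshold. Then, for every finite $b$, almost surely either $S(t)=0$ at some
finite time or $\alpha\le1$.
\end{proposition}

A WL driver cannot choose the bin that it modifies. It can nevertheless move
its estimate to any point it likes, by a version of the gambler's doubling
strategy.

\begin{lemma}
\label{lem:steer}
Fix a target $v\in V$ and use $\ln f_t=|v-w(t-1)|$. Then $|v-w|$ at most
doubles in each step, and $w$ stays at $v$ once it is there. From any starting
point, the probability that $w\ne v$ after $m$ steps is at most
$(1-\theta)^{\lfloor m/d\rfloor}$, where $\theta=[e^{-|x-v|}/(2N)]^d$.
\end{lemma}

\begin{proof}
Call $r_i=v_i-w_i-\min_j(v_j-w_j)$ the deficit of bin $i$. The largest deficit
is $a=\ln f$, and at most $d$ deficits are positive. A visit subtracts $a$
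from one deficit, so all of them then lie in $[-a,a]$. If $r_i=a>0$, a visit
to $i$ sets $r_i$ to zero and leaves the others unchanged. For such a bin
$p_i/p_j\ge e^{-|x-v|}$ for all $j$, so it is visited with probability at
least $e^{-|x-v|}/(2N)$. At most $d$ consecutive visits of this kind bring $w$
to $v$, where $f=1$.
\end{proof}

Lemma~\ref{lem:steer} also shows why Theorem~\ref{thm:low} must allow an
exceptional set: a driver can steer to a guess that happens to be exact.

\section{Asymptotic behavior with mixed moves}
\label{sec3}

We write $H$, $\I$ and $\KL$ for entropy, mutual information and relative
entropy, and use the chain rules and Pinsker's inequality \cite{Cover06}. If
all entries of two probability vectors $P,P'$ are $(1+O(\eta))/N$ with $\eta$
small, Taylor's formula for $z\ln z$ gives
\begin{equation}
\label{kl}
\KL(P\,\|\,P')=(1+O(\eta))\,\frac N2\,\|P-P'\|^2 .
\end{equation}

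\subsection{Upper bound}

\subsubsection{The case $b\le1$}

Here the rule $\ln f_t=N/t$ suffices, by a standard argument. We use the
Robbins-Siegmund theorem \cite{Robbins71}: if $M_t\ge0$ and
$\E[M_t|\F_{t-1}]\le M_{t-1}+B_t-D_t$ with predictable $B_t,D_t\ge0$, then on
the event $\sum B_t<\infty$, almost surely $M_t$ converges and
$\sum D_t<\infty$.

Let $u$ be the representative of $x-w$ with zero sum, and let
$\phi(u)=\sum_ip_iu_i$. This function increases along rays from the origin,
and it equals $(1+o(1))\|u\|^2/N$ near the origin. Since
$\max_iu_i\ge\phi(u)$,
\[
\E\big[\|u(t)\|^2\,\big|\,\F_{t-1}\big]\le
\|u(t-1)\|^2-\frac{2N}t\phi(u(t-1))+\frac{N^2}{t^2}.
\]
Hence $\|u\|^2$ converges and $\sum_t\phi(u(t-1))/t<\infty$, so $u\to0$. Now
take $M_t=t^\gamma\|u(t)\|^2$ with $0<\gamma<1$. Its drift is at most
$N^2t^{\gamma-2}$ whenever $\phi(u)\ge\|u\|^2/(2N)$, which holds at all large
times. Thus $M_t$ converges for each such $\gamma$, and $\alpha\ge1$.

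\subsubsection{An idealized search}

For $b>1$ we aim at errors far below $1/\sqrt t$, where the random moves are
practically uniform. We therefore study the following problem first. A point
$X$ is uniformly distributed in the unit ball of $V$. At step $s$ we choose a
query $v_s\in V$, whose \emph{answer} is $A_s=A(X-v_s)$. We observe only a bin
$Y_s$ with distribution
\begin{equation}
\label{ideal}
(1-q_s)\,\bar p+q_s\,\be_{A_s}.
\end{equation}
Give step $s$ the \emph{weight} $\omega_s=q_s^2/2$. The weight of a set of
steps is the sum of their weights.

Call a query \emph{balanced} if its answer is uniformly distributed given the
past observations. A balanced query always exists, by the variational argument
of Ref.~\onlinecite{Aurenhammer98}. Indeed, the posterior mean of
\[
\max_i(X_i-v_i)-\frac1N\sum_i(X_i-v_i)
\]
is a convex function of $v$ that tends to infinity on $V$. It is
differentiable because the posterior has a density. Its $i$th derivative is
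$1/N$ minus the posterior probability of the answer $i$, so any minimizer is
balanced. A balanced query lies in the unit ball: for each $i$ some point $y$
of the ball gives the answer $i$, and then $v_i-v_j\le y_i-y_j\le1$.

The \emph{search of order $n$} consists of $n+1$ blocks of $n^2$ rounds each.
In each round we choose a balanced query and repeat it until the weight of the
round reaches $1/n$. If all $q_s\le n^{-2}$, the weight of each block lies
between $n$ and $n+1$.

\begin{lemma}
\label{lem:search}
Suppose that all $q_s\le n^{-2}$. There is a step of the last block, depending
only on $N$, $n$ and the $q_s$, whose query $\hat X$ satisfies
\[
\PP\Big(|X-\hat X|>e^{-n^2+n^{7/4}}\Big)\le Cn^{-1/5}.
\]
\end{lemma}

The proof follows the set of points that would have given the same answers as
$X$. Such sets are polytopes of a special kind, called polytropes
\cite{Joswig10}. We first describe their shape.

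\subsubsection{The shape of a cell}

A \emph{cell} is a bounded set $Z\subset V$ of positive volume defined by
inequalities of the form $y_i-y_j\le c_{ij}$. Its \emph{widths} are
\[
D_{ij}=\max_{y\in Z}(y_i-y_j)-\min_{y\in Z}(y_i-y_j).
\]
They satisfy the triangle inequality. For each cell fix a minimum spanning
tree of the bins with edge lengths $D_{ij}$. We use the letter $e$ for its $d$
edges. Every edge on the tree path from $i$ to $j$ has $D_e\le D_{ij}$. For
$\delta>0$, let $[y]$ be the point obtained by rounding each coordinate
$y_i-y_1$ down to a multiple of $\delta$, so that $|y-[y]|\le\delta$.

\begin{lemma}
\label{lem:cell}
If $X$ is uniform in a cell $Z$, then for all $\delta>0$ and $i\ne j$,
\begin{align}
&\Big|H([X])-\sum_e\big(\ln(D_e/\delta)\big)_+\Big|\le C,\label{ent}\\
&\PP\Big(X_i-X_j\le\min_{y\in Z}(y_i-y_j)+\delta\Big)\le\frac{d\,\delta}{D_{ij}}.
\label{wall}
\end{align}
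\end{lemma}

\begin{proof}
For each ordered pair $(i,j)$ take a point of $Z$ that minimizes $y_i-y_j$,
and let $y^0$ be the average of these points. Then
$y^0_i-y^0_j\le c_{ij}-D_{ij}/N^2$. Let $B$ be the set of $v$ with
$-D_{ij}\le v_i-v_j\le D_{ij}$ on every tree edge $\{i,j\}$. Summing along
tree paths shows that $v\in B$ implies $v_i-v_j\le ND_{ij}$ for all pairs.
Therefore
\[
y^0+N^{-3}B\subset Z\subset y^0+B .
\]
The differences along the tree edges are linear coordinates on $V$, in which
$B$ is a box. There are finitely many trees, so these coordinates have bounded
distortion. It follows that $[X]$ takes at most $C\prod_e(1+D_e/\delta)$
values, each with probability at most $C\prod_e\min(1,\delta/D_e)$. This gives
Eq.~(\ref{ent}).

For Eq.~(\ref{wall}) we may assume $\delta<D_{ij}$. Shrink $Z$ by the factor
$1-\delta/D_{ij}$ toward a point that maximizes $y_i-y_j$. The image lies in
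$Z$, and up to a null set it avoids the event in question. The probability is
thus at most $1-(1-\delta/D_{ij})^d\le d\,\delta/D_{ij}$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:search}}

At resolution $\delta$, a cell groups the bins into $k$ clusters, within which
the differences are already known. This leaves $k-1$ unknown directions. We
show that a balanced query gives nearly $k-1$ nats about these directions per
unit weight, whatever the sizes of the clusters. We may assume that $n$ is
large.

\emph{Step 1: information in one step.} Let $\F_s$ be generated by the
observations up to step $s$. For a function $U$ of $X$ and the earlier
observations, let $\pi_s[U]$ be the conditional distribution of $A_s$ given
$U$ and $\F_{s-1}$. Let $\pi_s$ be its distribution given $\F_{s-1}$ alone.
Equations (\ref{kl}) and (\ref{ideal}) give
\begin{equation}
\label{info}
\I(U;Y_s\,|\,U',\F_{s-1})=(1+O(q_s))\,N\omega_s\,
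\E\big\|\pi_s[U,U']-\pi_s[U']\big\|^2 .
\end{equation}
In particular, one step gives at most $C\omega_s$ nats. The answer is constant
during a round and uniform at its start. Hence $\E\,\KL(\pi_s\|\bar p)$ is the
information about the answer gathered so far in the round, which is at most
$C/n$. By Pinsker's inequality,
\begin{equation}
\label{round}
\E\|\pi_s-\bar p\|^2\le C/n .
\end{equation}

\emph{Step 2: conditioning on the cell.} For $0\le r\le n$, let $\G_r$ be
generated by the observations of the first $r$ blocks. Let $Z_r$ be the
closure of the set of points in the unit ball that give the same answers as
$X$ to all queries in these blocks. Almost surely $Z_r$ is a cell. The
likelihood of the observations depends on $X$ only through the answers, so
\emph{given $\G_r$ and $Z_r$, the point $X$ is uniform in $Z_r$}. Note also
that $\G_{r+1}$ and $Z_{r+1}$ determine $Z_r$.

Given $\G_r$, the cell is determined by the position of each difference
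$X_i-X_j$ among at most $n^3$ thresholds. Therefore
\begin{equation}
\label{few}
H(Z_r|\G_r)\le N^2\ln(n^3+1)\le C\ln n .
\end{equation}
This also bounds the information about $Z_r$ contained in block $r+1$. Apply
Eq.~(\ref{info}) with $U=Z_r$ and use Eq.~(\ref{round}). Since $\pi_s$ is the
conditional mean of $\pi_s[Z_r]$, we get
\begin{equation}
\label{bal}
\sum_{s\in\text{block }r+1}\omega_s\,\E\big\|\pi_s[Z_r]-\bar p\big\|^2\le C\ln n .
\end{equation}
So the queries are nearly balanced even for an observer who is told $Z_r$.

Let $L_{ij}(r)=-\ln D_{ij}$ for the cell $Z_r$, and define $L_e(r)$ in the
same way for the edges of its tree. The number $L_{ij}(r)$ is nondecreasing in
$r$, and $L_{ij}(0)=-\ln2$. We have $\vol\,Z_n\le Ce^{-L_{ij}(n)}$ and
\[
\E\ln\frac{\vol\,Z_0}{\vol\,Z_n}=\I(X;\G_n,Z_n)
\le\I(X;\G_n)+H(Z_n|\G_n)\le Cn^2 .
\]
Consequently
\begin{equation}
\label{Lmax}
\E L_{ij}(n)\le Cn^2 .
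\end{equation}

\emph{Step 3: the rounded point predicts the cluster of the answer.} Fix $r<n$
and a real number $L$, and round at the resolution $\delta=e^{-L}$. Delete from
the tree of $Z_r$ all edges with $L_e(r)<L$. Call the resulting components
\emph{clusters}, and let $k$ be their number. If $i$ and $j$ lie in different
clusters, the tree path between them contains a deleted edge, so
$L_{ij}(r)<L$.

For a step $s$ of block $r+1$, let $J$ be the cluster of $i=A(X-v_s)$ and let
$\hat J$ be the cluster of $j=A([X]-v_s)$. By the definition of $j$,
\[
X_i-X_j\le v_{s,i}-v_{s,j}+\delta\le\min_{y\in Z_{r+1}}(y_i-y_j)+\delta .
\]
The second inequality holds because the answer is $i$ throughout the interior
of $Z_{r+1}$. Condition on $\G_{r+1}$ and $Z_{r+1}$, and sum Eq.~(\ref{wall})
over all pairs in different clusters. This gives
\begin{equation}
\label{eps}
\PP(J\ne\hat J)\le\varepsilon_r(L):=\sum_{i\ne j}
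\E\Big[\mathbf 1\{L>L_{ij}(r)\}\min\big(1,d\,e^{L_{ij}(r+1)-L}\big)\Big].
\end{equation}
The integral of each term over $L$ is at most $\E[L_{ij}(r+1)-L_{ij}(r)]+d$.
The sum over $r$ telescopes, and Eq.~(\ref{Lmax}) yields
\begin{equation}
\label{epsint}
\sum_{r<n}\int_{-\infty}^\infty\varepsilon_r(L)\,dL\le Cn^2 .
\end{equation}

\emph{Step 4: information about the rounded point.} Write $\pi=\pi_s[Z_r]$ and
$\pi'=\pi_s[[X],Z_r]$. Let $m$ be the uniform probability vector on $\hat J$.
It is determined by $[X]$, $Z_r$ and $\F_{s-1}$, so
\[
\E\|\pi'\|^2\ge\E\big[2\langle\pi',m\rangle-\|m\|^2\big]
=\E\big[2m_{A_s}-\|m\|^2\big].
\]
The last bracket equals $1/\#J$ if $J=\hat J$, and it is always at least $-1$.
Hence $\E\|\pi'\|^2\ge\E[1/\#J]-2\varepsilon_r(L)$. If $n_i$ denotes the size
of the cluster of bin $i$, then $\sum_i1/n_i=k$, and
\[
\E[1/\#J]=\E\sum_i\frac{\pi_i}{n_i}\ge\frac{\E k}N-C\,\E\|\pi-\bar p\| .
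\]
Finally, $\E\|\pi'-\pi\|^2=\E\|\pi'\|^2-\E\|\pi\|^2$ and
$\|\pi\|^2=1/N+\|\pi-\bar p\|^2$. Together these give
\begin{equation}
\label{key}
N\,\E\|\pi'-\pi\|^2\ge\E[k-1]-C\,\E\|\pi-\bar p\|-2N\varepsilon_r(L).
\end{equation}
Insert this in Eq.~(\ref{info}) and sum over the block. The factors $1+O(q_s)$
change the sum by $O(1)$. The middle term is bounded by Eq.~(\ref{bal}) and
the Cauchy-Schwarz inequality. We obtain
\begin{equation}
\label{gain}
H([X]\,|\,\G_r,Z_r)-H([X]\,|\,\G_{r+1},Z_r)
\ge n\,\E[k-1]-C\sqrt{n\ln n}-Cn\,\varepsilon_r(L).
\end{equation}

\emph{Step 5: iteration.} Define
\[
\Phi_r(L)=\E\sum_e\big(L-L_e(r)\big)_+ .
\]
By Eq.~(\ref{ent}), $\Phi_r(L)$ differs from $H([X]|\G_r,Z_r)$ by at most $C$.
Also $H([X]|\G_{r+1},Z_{r+1})\le H([X]|\G_{r+1},Z_r)$. The number $k-1$ counts
the edges with $L_e(r)<L$, and $z_+-n\mathbf 1\{z>0\}\le(z-n)_+$ for all real
$z$. So Eq.~(\ref{gain}) implies
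\begin{equation}
\Phi_{r+1}(L)\le\Phi_r(L-n)+C\sqrt{n\ln n}+Cn\,\varepsilon_r(L).
\end{equation}
Apply this with $L=(r+1)n+u$ for $r=0,\dots,n-1$, where $u\ge0$. Since
$\Phi_n$ is nondecreasing and $\Phi_0(u)=d(u+\ln2)$,
\[
\Phi_n(n^2)\le d(u+\ln2)+Cn^{3/2}\sqrt{\ln n}
+Cn\sum_{r<n}\varepsilon_r\big((r+1)n+u\big).
\]
Averaging over $u\in[0,n^{3/2}]$ and using Eq.~(\ref{epsint}) gives
$\Phi_n(n^2)\le Cn^{3/2}\sqrt{\ln n}$. Every width is at most $N\max_eD_e$. By
Markov's inequality, the cell $Z_n$ therefore satisfies
\begin{equation}
\label{diam}
\max_{i,j}D_{ij}\le e^{-n^2+n^{7/4}}
\end{equation}
except with probability at most $Cn^{-1/4}\sqrt{\ln n}$.

\emph{Step 6: the output.} The cell is not observed, but the later queries lie
close to it. Let $s$ be the step of the last block that minimizes
$\E\|\pi_s[Z_n]-\bar p\|^2$, and put $\hat X=v_s$. By Eq.~(\ref{bal}) this
minimum is at most $C(\ln n)/n$. So all entries of $\pi_s[Z_n]$ are positive,
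except with probability at most $C(\ln n)/n$. When they are, for each $i$ there
is a point $y\in Z_n$ with $A(y-\hat X)=i$, and for every $j$,
\[
(X_j-\hat X_j)-(X_i-\hat X_i)\le(X_j-X_i)-(y_j-y_i)\le D_{ij}.
\]
Thus $|X-\hat X|\le\max_{i,j}D_{ij}$, and Eq.~(\ref{diam}) completes the
proof. \qed

\subsubsection{The driver for $b>1$}

The driver makes a sequence of \emph{trials}. Each trial guesses a small ball
around $x$, refines it by searches of increasing order, and is abandoned if a
check fails. At every step the driver uses the rule of Lemma~\ref{lem:steer}
with its current target. Two constants $j_0$ and $\kappa$, independent of $x$,
will be fixed below.

A trial that starts after time $T$ first uses the target $0$ for $2T$ steps.
(The first trial has $T=1$, with $f_1=1$.) Let $h_i$ be the histogram of the
last $T$ of these steps, and let $\xi$ be a standard Gaussian vector. The first
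center and radius are
\[
z_{j_0}=\big(\ln(1+h_i)\big)_i+\xi/\sqrt T,\qquad\rho_{j_0}=\kappa/\sqrt T .
\]
Stages $j=j_0,j_0+1,\dots$ follow. In stage $j$ put $n=n_j=j^{10}$. To
\emph{query} a point means to make it the target, to discard the next $n$
observations, and to record those that follow. A stage has two parts.

\emph{Search.} Draw $U$ uniformly from the ball of radius $\rho_j$ around $0$.
Run the search of order $n$ on the recorded steps, querying $z_j+U+2\rho_jv$
whenever it asks for $v$. Set
\[
z_{j+1}=z_j+U+2\rho_j\hat X,\qquad\rho_{j+1}=3\rho_j\,e^{-n^2+n^{7/4}} .
\]

\emph{Check.} For each bin $i$, query $z_{j+1}-\rho_{j+1}\be_i$ until the
recorded weight reaches $n$. Estimate the answer by the bin $l$ with the
largest score $\sum_sq_s\mathbf 1\{Y_s=l\}$. Continue the trial if the $i$th
estimate is $i$ for every $i$. Otherwise start a new trial.

The true answers pass the check if $|x-z_{j+1}|<\rho_{j+1}$, and they fail it
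if $|x-z_{j+1}|>\rho_{j+1}$. Once $w$ is at the target, Eq.~(\ref{model})
makes the true answer more probable than any other bin by at least $q_s$,
however far the target is from $x$. By Hoeffding's inequality, a given wrong
bin scores at least as much as the true answer with probability at most
$\exp(-\sum q_s^2/2)\le e^{-n}$. Apart from late steering, the check therefore
misreads an answer with probability at most $N^2e^{-n}$.

\emph{The timetable.} The time $t_j$ after which stage $j$ begins is a
deterministic function of $T$. Each stage has weight at least $n_j^2$, and
$q_s^2\le K/s$ for some $K$. Hence $t_{j+1}\ge3T\exp(2n_j^2/K)$. It follows
that $q_s\le n_j^{-2}$ throughout stage $j$. This holds for all $j\ge j_0$ if
$T$ is large, and for all large $j$ whatever $T$ is. The total weight of such
a stage, including discarded steps, is $n_j^2+O(n_j)$.

\emph{A late trial lasts forever with probability bounded below.} Fix $x$ and
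let $T$ be large. By Lemma~\ref{lem:steer}, the estimate reaches $0$ within
$T$ steps with probability tending to one. In that case $h_i$ has mean
$Tg_i/\sum_lg_l+O(\sqrt T)$ and variance at most $T$. So, with probability at
least $1/2$, the vector $(\ln(1+h_i))_i$ is within $K'/\sqrt T$ of $x$, where
$K'$ does not depend on $T$. The Gaussian shift then gives
$|x-z_{j_0}|\le\rho_{j_0}$ with probability at least some
$\theta'=\theta'(x,\kappa)>0$.

Suppose that stage $j$ begins with $|x-z_j|\le\rho_j$. We take $j_0$ so large
that $\rho_{j+1}\le\rho_j/2$. All targets of the stage are then within
$5\rho_j\le1$ of $x$. By Lemma~\ref{lem:steer}, some target is missed during
its $n_j$ discarded steps with probability at most $Cn_j^3e^{-cn_j}$. Up to
this error we may replace the stage by one with perfect steering.

With perfect steering, convexity bounds the relative entropy between the laws
(\ref{model}) and (\ref{ideal}) by $\KL(p\|\bar p)\le NS\le C\rho_j^2$ per
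recorded step. By Pinsker's inequality, the real and the idealized search
differ by at most $C\rho_j\sqrt{t_{j+1}}$ in total variation. The point sought
is $X=(x-z_j-U)/(2\rho_j)$. Its density is at most $2^d$ times the uniform
density on the unit ball, so Lemma~\ref{lem:search} applies with an extra
factor $2^d$. Altogether, the stage ends with $|x-z_{j+1}|<\rho_{j+1}$ and
passes its check, except with probability at most
\begin{equation}
\label{fail}
Cn_j^{-1/5}+C\rho_j\sqrt{t_{j+1}} .
\end{equation}

The first term is $Cj^{-2}$. We fix $j_0$ so that its sum is at most $1/4$.
For the second term choose $\beta$ with $1<\beta<b^2$. For large $T$ we have
$q_s^2\ge\beta/s$ for all $s>T$, and the timetable gives
\[
\rho_j\sqrt{t_{j+1}}\le2\kappa\exp\Big[
-\sum_{i=j_0}^{j-1}\big(n_i^2-n_i^{7/4}-\ln3\big)
+\frac1\beta\sum_{i=j_0}^{j}\big(n_i^2+Cn_i\big)\Big].
\]
The exponent does not depend on $T$ and is asymptotic to
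$-(1-1/\beta)j^{21}/21$. This is where $b>1$ is used. We fix $\kappa$ so small
that the second terms of Eq.~(\ref{fail}) also sum to at most $1/4$.

Every sufficiently late trial thus lasts forever with conditional probability
at least $\theta'/2$. Almost surely, one of the trials is never abandoned.

\emph{A trial that lasts forever is accurate.} In any trial all targets after
time $3T$ lie within $C\rho_{j_0}$ of $z_{j_0}$, and hence at a bounded
distance from $x$. Given $z_{j_0}$, the probabilities that stage $j$ contains
late steering or a misread check are therefore summable. By the Borel-Cantelli
lemma, neither occurs for large $j$. If the trial is never abandoned, it
follows that $|x-z_j|\le\rho_j$ for all large $j$.

In such a stage, each steering phase starts and ends within $C\rho_j$ of $x$
and takes at most $n_j$ steps. By Lemma~\ref{lem:steer},
\[
|x-w(t)|\le C\,2^{n_j}\rho_j\qquad(t_j<t\le t_{j+1}).
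\]
Let $\Lambda_j=\sum_{i<j}n_i^2$, and note that $n_j^2=o(\Lambda_j)$. The
logarithm of the right side is $-(1+o(1))\Lambda_j$. For the same times $t$,
the timetable gives
$\Lambda_j\sim\sum_{s\le t}\omega_s\sim(b^2/2)\ln t$. Hence
$S(t)\le t^{-b^2+o(1)}$, and Theorem~\ref{thm:up} is proved. \qed

\subsection{Lower bound}

We now prove Theorem~\ref{thm:low} in its general form. A run that stays well
below the Monte Carlo error learns almost nothing from its random moves, so
the deterministic moves must supply all further digits of $x$. We make this
precise with the likelihood-ratio argument used for converses in channel
coding \cite{Verdu94}.

By Fubini's theorem we may fix the driver's random numbers and draw $x$
uniformly from an arbitrary ball in $V$. If $\alpha>\max(1,b^2)$, then for some
rational $a>\max(1,b^2)$ and some $t_0$ the event
\[
E=\big\{|x-w(t)|\le t^{-a/2}\text{ for all }t\ge t_0\big\}
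\]
occurs. It suffices to show that each such event has probability zero.

Let $P_s$ be the distribution of $Y_s$ given $x$ and the past, and put
\[
\ell_t=\prod_{s\le t}NP_s(Y_s).
\]
Call step $s$ \emph{accurate} if $|x-w(s-1)|\le(s-1)^{-a/2}$. Since $a>1$, an
accurate step has
\[
P_s-\bar p=q_s(\nu_s-\bar p)+o(s^{-1/2}),
\]
uniformly in $x$ and the past. Every probability vector satisfies
$\|\nu_s-\bar p\|^2\le d/N$. By Eq.~(\ref{kl}), the conditional mean of
$\ln[NP_s(Y_s)]$ at an accurate step is therefore
\begin{equation}
\KL(P_s\|\bar p)\le\frac{d\,b^2+o(1)}{2s},
\end{equation}
and the variable itself is $O(s^{-1/2})$. Center these variables, divide by
$\ln s$, and sum over the accurate steps. The result is a martingale that is
bounded in $L^2$, because $\sum1/(s\ln^2s)<\infty$. By Kronecker's lemma, the
sum of the centered variables up to time $t$ is almost surely $o(\ln t)$.

Choose $\beta$ with $b^2<\beta<a$. On $E$ all late steps are accurate, so
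almost surely on $E$ the events
\[
E_t=\big\{|x-w(t)|\le t^{-a/2},\ \ell_t\le t^{d\beta/2}\big\}
\]
hold for all large $t$. Given $x$, a sequence of $t$ bins has probability
$N^{-t}\ell_t$. Each of the $N^t$ sequences determines $w(t)$, and on $E_t$ it
confines $x$ to a set of volume $Ct^{-da/2}$. Summing over sequences and
integrating over $x$ gives
\[
\PP(E_t)=O\big(t^{d(\beta-a)/2}\big)\to0 .
\]
By Fatou's lemma $\PP(E)=0$. \qed

\subsection{Comparison with the one-step optimal factor}

It remains to prove Proposition~\ref{prop:zs}. With $y=1-1/f=NS$, a visit to
bin $l$ changes $p$ by
\[
\Delta p=-\frac{y\,p_l}{1-y\,p_l}\,(\be_l-p).
\]
Suppose $0<S\le s_0$, where $s_0$ is small and below the threshold. Then
$\|\Delta p\|\le CS$, so $\Delta S$ is at most $CS^{3/2}\le S/2$ in absolute
value. For fixed $y$, the average of $\Delta p/y$ over $l\sim p$ is a
Lipschitz function of $p$ that vanishes at $\bar p$. A random move thus changes
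$p$ by $O(S^{3/2})$ on average, and $S$ by $O(S^2)$. Using
\[
\Delta(1/S)=-\frac{\Delta S}{S^2}+\frac{(\Delta S)^2}{S^2(S+\Delta S)},
\]
we find for the mixed sampler that
\begin{equation}
\E[\Delta(1/S)\,|\,\F_{t-1}]\le C+Cq_tS^{-1/2}.
\end{equation}

Condition on the state at any time with $0<S\le s_0$, and stop the process
when $S$ exceeds $s_0$. By Jensen's inequality, the mean $m_t$ of $1/S$ for the
stopped process obeys $m_t\le m_{t-1}+C+Cq_t\sqrt{m_{t-1}}$. Since
$q_t=O(t^{-1/2})$, induction gives $m_t=O(t)$. By Fatou's lemma, almost every
run that is never stopped has $\liminf1/[tS(t)]<\infty$, and so $\alpha\le1$.
A run with $S>s_0$ infinitely often has $\alpha=0$. \qed

\section{Conclusions and Discussions}
\label{sec4}

For uncorrelated sampling with unlabeled deterministic moves, the view of Zhou
and Su that external information is needed to beat Monte Carlo takes an exact
form. With $2b\sqrt t$ such moves in $t$ steps, mixed in as in
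Eqs.~(\ref{model}) and (\ref{qt}), the best error is
$t^{-\max(1,b^2)/2+o(1)}$. The number of bins drops out because a step carries
at most about $(N-1)q_t^2/2$ nats and there are $N-1$ unknowns.
Equation~(\ref{key}) shows that this information can be shared evenly among
them. By the general form of Theorem~\ref{thm:low}, moving to the most
probable bin gives as good an exponent as any code that a sampler with full
knowledge of $g$ could use at the same rate $q_t$.

For $b>\sqrt2$ the error falls below the bound $1/t$ of
Ref.~\onlinecite{Zhou08}. There is no contradiction, since that bound is
derived for the one-step optimal factor. Zhou and Su noted that it disappears
when every move is deterministic and $f$ is reoptimized with exact knowledge
of $p(t)$. Theorem~\ref{thm:up} needs only a vanishing fraction of
deterministic moves, and its driver is never given $p(t)$.

These results describe what is possible in principle. The deterministic move
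remains a hypothetical resource, and we have made no attempt to make the
driver efficient. Its modification factor equals $1$ at most steps and is not
monotone. The exponent $\alpha$ refers to individual runs at all large times
with $N$ fixed. We have not determined the best decay of $\E S(t)$, the best
error at a single time chosen in advance, or the effect of telling the driver
which moves were deterministic. It would also be interesting to know whether a
monotone modification factor can attain $\alpha=b^2$, and how correlated
sampling moves the threshold.

\end{document}
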